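\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{{\bf A short proof of the bandwidth theorem for planar 3-dimensional
assignment problems with Monge layers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $n\times n\times p$ cost array $C$, the problem $p$-P3AP asks for
pairwise disjoint permutations $\varphi_1,\ldots,\varphi_p$ of least total cost
$\sum_k\sum_i c_{i\varphi_k(i)k}$. \'{C}usti\'{c}, Klinz and Woeginger showed
that if each of the $p$ layers of $C$ is a Monge matrix, then some optimal
solution has bandwidth at most $4p-3$.

We prove this theorem in a few lines by counting inversions: in the
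lexicographically first optimal solution, every index lies in at most $2p-2$
inversions of each permutation. The same approach gives their block structure
result for $p=2$ without a case distinction. We also show that the bound $4p-3$
is attained for every $p\ge2$, which confirms their conjecture, and we include
short proofs of the accompanying hardness result and algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

Write $[n]=\{1,\ldots,n\}$, and call two permutations of $[n]$ {\em disjoint\/}
if they agree at no index. An instance of the {\em $p$-layer planar
3-dimensional assignment problem\/} $p$-P3AP is a real $n\times n\times p$
array $C=(c_{ijk})$ with $p\le n$. A feasible solution is a tuple
$(\varphi_1,\ldots,\varphi_p)$ of pairwise disjoint permutations of $[n]$, and
the cost to be minimized is
\[
\sum_{k=1}^p\sum_{i=1}^n c_{i\varphi_k(i)k}.
\]
The case $p=n$ is known as the P3AP. By a theorem of Frieze~\cite{F83}, the
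P3AP is NP-hard even when all costs are 0 or 1. Background and applications can
be found in~\cite{BDM09}.
\smallskip

{\bf Monge costs and earlier work.}
The following condition on the costs often makes an optimization problem
tractable, see the survey~\cite{BKR96}.

\begin{definition}\label{def:monge}
A matrix $M=(m_{ij})$ is a {\em Monge matrix\/} if
\begin{equation}\label{eq:monge}
m_{ij}+m_{rs}\le m_{is}+m_{rj}\qquad\text{whenever } i<r \text{ and } j<s.
\end{equation}
The array $C=(c_{ijk})$ is a {\em layered Monge array\/} if fixing $k$ always
leaves a Monge matrix. It is a {\em Monge array\/} if fixing any one of the
three indices always leaves a Monge matrix.
\end{definition}

The main structural theorem of \'{C}usti\'{c}, Klinz and
Woeginger~\cite[Theorem~4.3]{CKW14} says that on a layered Monge array the
$p$-P3AP has an optimal solution with
\begin{equation}\label{eq:band}
|\varphi_k(i)-i|\le 2p-2\qquad\text{for all } i\in[n],\ k\in[p].
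\end{equation}
It extends work of Pferschy, Rudolf and Woeginger~\cite{PRW94} on a single
Monge matrix, and it leads to a linear time algorithm for fixed $p$.

The closest later work known to us is by Wei\ss, Knust, Shakhlevich and
Waldherr~\cite{WKSW16}. They treat $d$-dimensional assignment problems whose
costs are Monge except that each index may have up to $\lambda$ incompatible
partners. One layer of the $p$-P3AP, with the others held fixed, is such a
problem with $d=2$ and $\lambda=p-1$. As we recall it, their linear time
algorithm also rests on exchanges that move a solution into a corridor around
the diagonal. No result of \cite{CKW14,PRW94,WKSW16} is assumed below.
\smallskip

{\bf What is simplified.}
The proof in~\cite{CKW14} moves a solution into the band one cell at a time. It
selects an outermost filled cell as a pivot and cuts the table into four
quadrants around it. One quadrant is empty, which allows the entries in the
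other three to be counted, and the count produces a feasible swap. This step
has to be repeated, first above the diagonal and then below it.

We keep two ingredients of that proof: the swap, and the fact that each other
layer obstructs at most two swaps of a given entry. Our point is that these
bound the number of {\em inversions\/} at every index, outermost or not. The
bound \eqref{eq:band} then follows, for both signs at once, by comparing the
sizes of two sets. The pivot, the quadrants, the repetition and the second pass
all disappear. The comparison of the two sets is the familiar pointwise form of
an inequality of Diaconis and Graham~\cite{DG77}, and we break ties by the
standard lexicographic rule.

The statement about inversions is stronger than \eqref{eq:band}. In particular
it yields the block structure for $p=2$, which is announced
in~\cite[Proposition~4.2]{CKW14} as the outcome of a long case analysis that is
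not printed there.
\medskip

{\bf Organization of the paper.}
Section~\ref{sec:prel} fixes terminology, and Section~\ref{sec:hardness} treats
NP-hardness. The whole proof of the bandwidth theorem is in
Section~\ref{subsec:band}, which can be read directly after this introduction.
Section~\ref{subsec:tight} shows that the bound is sharp, and
Section~\ref{subsec:block} deals with $p=2$. The algorithm is derived in
Section~\ref{sec:algorithm}.

\section{Preliminaries}\label{sec:prel}

A feasible solution can be drawn as a partial Latin square: write the symbol
$k$ into the cells $(i,\varphi_k(i))$ of an $n\times n$ table. Disjointness
means that no cell is used twice. The {\em bandwidth\/} of the solution is
$2w+1$, where $w$ is the largest value of $|i-j|$ over the filled cells
$(i,j)$. Thus \eqref{eq:band} says that the bandwidth is at most $4p-3$.

To check that the arrays constructed below are Monge, fix $i<r$ and $j<s$ and
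put $\Delta=m_{ij}+m_{rs}-m_{is}-m_{rj}$, so that \eqref{eq:monge} reads
$\Delta\le0$. This quantity is linear in $M$, and it vanishes if the entries
depend on only one index. Expanding gives the following.

\begin{observation}\label{obs:delta}
For the matrix with entries $u_iv_j$ we have $\Delta=(u_r-u_i)(v_s-v_j)$. For
the matrix with entries $(u_i-u_j)^2$ we have $\Delta=-2(u_r-u_i)(u_s-u_j)$.
\end{observation}

\section{Intractability on Monge arrays}\label{sec:hardness}

In~\cite[Section~3]{CKW14}, hardness on layered Monge arrays is obtained by
adding a quadratic term that shifts the objective by a constant. We use this
idea in all three directions, and so also cover Monge arrays, a case left open
there. For $n=2p$ we pad the instance differently, because the matrix $M'$
in~\cite[Theorem~3.3]{CKW14}, as printed, violates \eqref{eq:monge} in its
first two rows and two middle columns.

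\begin{theorem}\label{thm:hard}
The P3AP is NP-hard on Monge arrays, and hence on layered Monge arrays. The
same holds for the $p$-P3AP restricted to $n=2p$.
\end{theorem}

\begin{proof}
We reduce from the P3AP on a 0-1 array $A=(a_{ijk})$ of size
$p\times p\times p$, which is NP-hard~\cite{F83}. Let $n=p$ or $n=2p$, pad $A$
with zeros to size $n\times n\times p$, put $b(i)=\lceil i/p\rceil$, and define
\[
c_{ijk}=a_{ijk}+(i-j)^2+(i-k)^2+(j-k)^2+3n^4\bigl(b(i)-b(j)\bigr)^2 .
\]
Fix any one index. Then $A$ contributes at most $2$ to each $\Delta$. By
Observation~\ref{obs:delta}, the squared difference of the two free indices
contributes at most $-2$, and every other term at most $0$. So $C$ is a Monge
array.

Solutions that use only cells with $b(i)=b(j)$ exist: they consist of $n/p$
independently chosen Latin squares of order $p$ along the diagonal. They cost
at most $np(1+3(n-1)^2)<3n^4$, whereas all other solutions cost at least
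$3n^4$. Each of them uses every pair $(i,k)$, every pair $(j,k)$ and every pair
$(i,j)$ with $b(i)=b(j)$ exactly once. Its cost is therefore a constant plus
the $A$-cost of its first Latin square. Hence an optimal solution for $C$
contains one for $A$.
\end{proof}

\section{The structure of the first optimal solution on layered Monge arrays}
\label{sec:struct}

\subsection{Bandwidth bound for the $\mathbf p$-P3AP}\label{subsec:band}

An {\em inversion\/} of a permutation $\varphi$ is an unordered pair $\{i,r\}$
with $(i-r)(\varphi(i)-\varphi(r))<0$. The {\em first optimal solution\/} of an
instance is the optimal solution for which the sequence
\[
\varphi_1(1),\ldots,\varphi_1(n),\ \ldots,\ \varphi_p(1),\ldots,\varphi_p(n)
\]
is lexicographically smallest.

\begin{observation}\label{obs:inv}
Let $(\varphi_1,\ldots,\varphi_p)$ be the first optimal solution for a layered
Monge array. If $\{i,r\}$ is an inversion of $\varphi_k$, then for some
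$l\ne k$
\begin{equation}\label{eq:blocked}
\varphi_k(r)=\varphi_l(i)\qquad\text{or}\qquad\varphi_l(r)=\varphi_k(i).
\end{equation}
\end{observation}

\begin{proof}
Otherwise swap the values $\varphi_k(i)$ and $\varphi_k(r)$. The permutations
remain disjoint, since \eqref{eq:blocked} fails for every $l\ne k$. The smaller
value moves to the smaller index, so by \eqref{eq:monge} the cost does not
increase, and the sequence becomes lexicographically smaller. This contradicts
the choice of the solution.
\end{proof}

\begin{theorem}\label{thm:band}
For every $n\times n\times p$ layered Monge array, the first optimal solution
of the $p$-P3AP satisfies $|\varphi_k(i)-i|\le2p-2$ for all $i$ and $k$.
\end{theorem}

\begin{proof}
Fix $i$ and $k$. Each of the $2(p-1)$ equations in \eqref{eq:blocked}
determines $r$, so $i$ lies in at most $2p-2$ inversions of $\varphi_k$. An
index $r$ belongs to exactly one of the sets
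\[
\{r: r<i\}\qquad\text{and}\qquad\{r:\varphi_k(r)<\varphi_k(i)\}
\]
only if $\{i,r\}$ is such an inversion. Hence their sizes, $i-1$ and
$\varphi_k(i)-1$, differ by at most $2p-2$.
\end{proof}

\subsection{Example attaining the bound for every $\mathbf p$}
\label{subsec:tight}

It is conjectured in~\cite[Section~4.3]{CKW14}, with computational support for
primes up to 31, that the bound is sharp for infinitely many $p$. In fact it is
always sharp.

\begin{proposition}\label{prop:tight}
For every $p\ge2$ there is a layered Monge array with $n=3(p-1)$ for which
every optimal solution has $\varphi_p(1)-1\ge2p-2$.
\end{proposition}

\begin{proof}
Split $[n]$ into consecutive intervals $B_1,B_2,B_3$ of size $p-1$, and write
$b(i)=t$ for $i\in B_t$. Put
\[
c_{ijk}=\bigl(b(i)-b(j)\bigr)^2\quad\text{for } k<p,\qquad
c_{ijp}=\begin{cases}1&\text{if } i\in B_3 \text{ and } j\in B_1,\\
0&\text{otherwise.}\end{cases}
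\]
The last layer has the form $u_iv_j$ with $u$ nondecreasing and $v$
nonincreasing, so all layers are Monge by Observation~\ref{obs:delta}.

A solution of cost zero is obtained by letting $\varphi_1,\ldots,\varphi_{p-1}$
run through the cyclic shifts within each interval, and letting $\varphi_p$ map
$B_1,B_2,B_3$ onto $B_3,B_1,B_2$, respectively. So every optimal solution has
cost zero. Its first $p-1$ layers then fill all cells of the three squares
$B_t\times B_t$. Consequently $\varphi_p(B_3)$ avoids $B_3$. It also avoids
$B_1$ because of the cost, and thus equals $B_2$. Now $\varphi_p(1)$ lies in
neither $B_1$ nor $B_2$, which gives $\varphi_p(1)\ge2p-1$.
\end{proof}

\subsection{Block structure for the 2-P3AP}\label{subsec:block}

The next statement is~\cite[Proposition~4.2]{CKW14}, phrased for permutations.
Its intervals are called normalized blocks there.

\begin{proposition}\label{prop:block}
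Let $(\varphi,\psi)$ be the first optimal solution of the 2-P3AP on a layered
Monge array. Then $[n]$ splits into intervals of size 2 or 3, each of which is
mapped onto itself by both $\varphi$ and $\psi$.
\end{proposition}

\begin{proof}
The intervals will be the cycles of $\sigma=\varphi^{-1}\psi$, a permutation
without fixed points. Call $i$ and $r$ {\em neighbors\/} if $r=\sigma(i)$ or
$i=\sigma(r)$. Observation~\ref{obs:inv} says that every inversion of $\varphi$
or of $\psi$ is a pair of neighbors.

Suppose that $i<r$ are not neighbors. Then $\psi(i)<\psi(r)$, that is,
$\varphi(\sigma(i))<\varphi(\sigma(r))$. Since $\sigma(i)$ and $\sigma(r)$ are
not neighbors either, we get $\sigma(i)<\sigma(r)$. By induction,
\begin{equation}\label{eq:stable}
\sigma^t(i)<\sigma^t(r)\qquad\text{for all } t\ge0.
\end{equation}
On the other hand, \eqref{eq:stable} never holds for two elements of the same
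cycle $Z$, because some $t$ gives $\sigma^t(r)=\min Z$.

It follows that any two elements of $Z$ are neighbors, so $|Z|\in\{2,3\}$. It
also follows that $Z$ is an interval. Indeed, if $i<h<r$ with $i,r\in Z$ and
$h\notin Z$, then \eqref{eq:stable} would hold for $(i,h)$ and for $(h,r)$, and
therefore for $(i,r)$.

Finally, let $Z=\{a,\ldots,b\}$ and $i\in Z$. No inversion joins two different
cycles, so $\varphi(i)$ is larger than the $a-1$ values of $\varphi$ before $Z$
and smaller than the $n-b$ values after $Z$. Thus $\varphi(i)\in Z$, and
likewise $\psi(i)\in Z$.
\end{proof}

\section{Dynamic programming for the $\mathbf p$-P3AP on layered Monge arrays}
\label{sec:algorithm}

For completeness we derive the algorithm of~\cite[Section~5]{CKW14}, written as
a shortest path computation. Let $w=2p-2$. A {\em state at level\/}
$i\in\{0,\ldots,n\}$ is a tuple $(U_1,\ldots,U_p)$ of $i$-element subsets of
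$[n]$, each of which contains every $j\in[n]$ with $j\le i-w$ and no $j>i+w$. A
state is determined by its intersections with the $2w$ integers
$i-w+1,\ldots,i+w$, so each level has at most $2^{2wp}$ states. Levels $0$ and
$n$ have one state each.

Draw an arc from a state $(U_k)_{k\in[p]}$ at level $i-1$ to a state
$(U_k\cup\{j_k\})_{k\in[p]}$ at level $i$ whenever $j_1,\ldots,j_p$ are
distinct, and give it the length $\sum_k c_{ij_kk}$. Setting $\varphi_k(i)=j_k$
turns a path from level $0$ to level $n$ into a feasible solution whose cost is
the length of the path. Conversely, every solution satisfying \eqref{eq:band}
arises from such a path, namely the one with $U_k=\varphi_k([i])$ at level $i$.
By Theorem~\ref{thm:band}, a shortest path gives an optimal solution, and it
can be found level by level.

\begin{corollary}
On layered Monge arrays the $p$-P3AP can be solved with $2^{O(p^2)}n$
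arithmetic operations. In particular it is fixed parameter tractable in $p$.
\end{corollary}

\end{document}
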